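\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\half}{\tfrac12}

\title{Predicting what the $Q$-Benders algorithm learns is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\bm{Q}$-Benders algorithm approximates an optimal $\bm{Q}$-function from below by generating cuts at a fixed list of samples. Its iterates are known to converge, and its Bellman errors at the samples tend to zero, but the limit need not be optimal. This paper asks whether that limit can be predicted, and shows that it cannot, even in linear-quadratic control. For any rational discount factor in $\bm{(0,1)}$ we construct a single linear-quadratic problem on which the algorithm simulates a counter machine, whose input is encoded in the samples. If the machine halts, the algorithm learns a near-optimal value and action at a designated sample. Otherwise the value learnt there stays at zero, and the action is worse than optimal by any prescribed factor. This holds for both fixed and policy-driven sample inputs. Hence no computable stopping rule can guarantee proximity to the algorithm's own limit, although we also show that the Bellman error test is passed in a number of iterations with no explicit dependence on dimension.
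\end{abstract}

\section{Introduction}

Benders cuts give lower bounds on the value functions of continuous control problems without a grid or a preselected basis. They underlie dual dynamic programming (DDP) \cite{pereira}, and were extended to nonlinear infinite-horizon problems in \cite{gddp}. Warrington's $Q$-Benders algorithm \cite{warrington} applies them to $Q$-functions. It generates cuts at a fixed list of sample states, using inputs that are either fixed (Variant A) or chosen by the current policy (Variant B). Under assumptions that cover the linear-quadratic problems studied here, it is shown in \cite{warrington} that the learnt values increase to a limit, and that the Bellman errors at the samples fall below any positive tolerance.

The limit is obtained by monotone convergence, and is not identified. It can lie well below the optimal $Q$-function. A user who obtains a poor policy must therefore decide whether more iterations will improve it, or whether different samples are needed. We ask whether this can be decided from the problem data.

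The question does not arise for DDP methods whose trial points follow the trajectories of the current policy. Their lower bounds converge to the optimal value, and explicit iteration bounds are available \cite{lan,julan,leclere}, including dimension-free ones \cite{barros}. Point-based methods with fixed samples, such as \cite{perseus}, rely instead on the same monotonicity argument as \cite{warrington}. It is known that small Bellman errors on a data set can coexist with large value errors \cite{fujimoto}, but this says nothing about what further iterations will achieve. The closest results on predicting an algorithm concern finite Markov decision processes, where the outcome of policy iteration is PSPACE-complete \cite{fearnley} and that of finite-horizon value iteration is EXPTIME-complete \cite{balaji}. Both are decidable. The classical undecidability results in control \cite{blondel} concern properties of the system itself, typically a nonlinear or hybrid one.

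In this paper we show that the outcome of either variant is undecidable for one fixed linear system with quadratic costs, whose optimal $Q$-function is easy to compute. Only the samples vary between instances. It is impossible even to distinguish sample lists for which the algorithm eventually learns $99\%$ of the optimal value at a given sample, together with an action within $1\%$ of optimal cost, from lists for which it learns nothing there.

The proof uses two known ideas: recurrent piecewise-linear networks can simulate machines \cite{siegelmann,balaji}, and a quadratic program can evaluate a rectified linear layer \cite{amos}. The new step is to make the algorithm assemble and run such a network from its own cuts. It must do so from its standard initialization, under random sampling, and without ever discarding a cut.

Section \ref{sec:problem} states the problem, and Section \ref{sec:cuts} describes the cuts and bounds the Bellman errors. Section \ref{sec:limit} gives the construction and the main result. Section \ref{sec:example} presents a small example, and Section \ref{sec:conclusion} concludes.

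\section{Problem statement} \label{sec:problem}

\subsection{Linear-quadratic control problem}

Let $V^\star(x)$ be the least value of $\sum_{t\ge0}\gamma^t\ell(x_t,u_t)$ subject to $x_0=x$, $x_{t+1}=f(x_t,u_t)$ and $u_t\in\mathcal U$, where
\begin{equation} \label{eq:lq}
\begin{gathered}
f(x,u)=Ax+Bu,\qquad \ell(x,u)=\half|Cx|^2+\half|u|^2,\\
\mathcal U=\{u:\|u\|_\infty\le\bar u\},\qquad 0<\gamma<1,\qquad \|A\|\le1 .
\end{gathered}
\end{equation}
Here $|\cdot|$ is the Euclidean norm. These problems belong to the class called C-LQR in \cite{warrington}. The optimal $Q$-function $Q^\star=\ell+\gamma V^\star\circ f$ is finite, and can be evaluated to any accuracy by a finite-horizon convex quadratic program.

For a function $Q$ that is strongly convex in $u$, write $\uQ(x)=\min_{u\in\mathcal U}Q(x,u)$. The minimizer $\pi(x;Q)$ is the \emph{greedy input}, and the Bellman error is
\[
\varepsilon(x,u;Q)=\ell(x,u)+\gamma\uQ(f(x,u))-Q(x,u).
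\]

\subsection{The $Q$-Benders algorithm}

The algorithm takes a list of states $x_1,\ldots,x_M$ and maintains
\[
Q_I=\max_{i=0,\ldots,I}q_i,\qquad q_i=\ell+\gamma\,a_i\circ f,
\]
where each $a_i$ is affine and $a_0=0$. We call the functions $a_i$ \emph{cuts}. At iteration $I$ an index $m$ is drawn uniformly and independently; we say that $x_m$ is \emph{visited}. The input $u_m$ is prescribed in Variant A, and equals $\pi(x_m;Q_I)$ in Variant B. With $y=f(x_m,u_m)$, the algorithm solves the one-stage problem
\begin{equation} \label{eq:osp}
\min_{x',u',\alpha}\ \gamma\alpha\quad\text{s.t.}\quad x'=y,\ \ u'\in\mathcal U,\ \ q_i(x',u')\le\alpha\ \ \forall i .
\end{equation}
The multiplier of $y-x'=0$ is $\gamma$ times the slope of the new cut $a^+$. Strong duality holds, so
\begin{equation} \label{eq:tight}
a^+(y)=\uQ_I(y).
\end{equation}

By \cite[Lemmas III.1--III.3]{warrington}, we have $Q_I\le Q^\star$, all Bellman errors are non-negative, and a visit raises $Q_I(x_m,u_m)$ by the Bellman error there. The algorithm stops when the errors at all samples are at most $\varepsilon_{\rm tol}$. If it is allowed to continue, the limits
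\[
Q_{\lim}(x,u)=\lim_{I\to\infty}Q_I(x,u),\qquad \uQ_{\lim}(x)=\lim_{I\to\infty}\uQ_I(x)
\]
exist \cite[Theorems IV.1 and IV.3]{warrington}. These are the objects we study. Arithmetic is exact throughout.

\section{Benders cuts} \label{sec:cuts}

\subsection{Multipliers of the one-stage problem}

For a cut $a$ with slope $p$, define
\[
b(a)=B^\top p,\qquad d(a)=B^\top A^\top p,\qquad c(a)=a(0).
\]
Weights $\lambda_i\ge0$ with sum $\gamma$ are \emph{balanced at $x$} if, for
\begin{equation} \label{eq:u}
u'=-\textstyle\sum_i\lambda_i\,b(a_i),
\end{equation}
every cut of positive weight attains $\max_i a_i(x+Bu')$.

\begin{lem} \label{lem:kkt}
For each $y$, balanced weights at $Ay$ exist, and \eqref{eq:u} is then the unconstrained minimizer of $Q_I(y,\cdot)$. If it is interior to $\mathcal U$, the optimal multipliers of the constraints $q_i\le\alpha$ in \eqref{eq:osp} are exactly these weights, and
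\begin{equation} \label{eq:cut}
a^+(x)=(Cy)^\top Cx-\half|Cy|^2+\sum_i\lambda_ia_i(Ax)-\half|u'|^2 .
\end{equation}
If also the distinct cuts that are maximal at $Ay+Bu'$ have affinely independent vectors $b(a_i)$, then $a^+$ is unique.
\end{lem}
\begin{proof}
Balance is the optimality condition for minimizing $\half|u'|^2+\gamma\max_ia_i(Ay+Bu')$. When $\mathcal U$ is inactive, it is also stationarity in $(u',\alpha)$ together with complementarity in \eqref{eq:osp}. Stationarity in $x'$ gives the slope
\begin{equation} \label{eq:slope}
p^+=C^\top Cy+A^\top\textstyle\sum_i\lambda_ip_i ,
\end{equation}
and \eqref{eq:tight} gives the constant. Since $u'$ is unique, all balanced weights are supported on the same maximal cuts. Under affine independence, \eqref{eq:u} determines the total weight on each.
\end{proof}

In particular, if a cut with $b(a)=0$ is the only maximal cut at $Ay$, it receives all the weight and $u'=0$.

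\subsection{Decay of the Bellman error}

Formula \eqref{eq:slope} holds whether or not $\mathcal U$ is active. Thus $|\gamma b(a)|\le L$ for all cuts, for any positive
\[
L\ge\frac{\gamma\|B\|}{1-\gamma}\max_{m,\,u\in\mathcal U}|C^\top Cf(x_m,u)| .
\]
The next result replaces the volume argument of \cite{warrington} with a strong convexity argument of the kind used for regularized cutting-plane methods \cite{tsoch}.

\begin{prop} \label{prop:errors}
The Bellman errors $\varepsilon_1,\varepsilon_2,\ldots$ at successive visits to $x_m$ satisfy $\sum_k\varepsilon_k\le Q^\star(x_m,u_m)$ in Variant A, and
\[
\textstyle\sum_k\min\{\varepsilon_k/2,\ \varepsilon_k^2/(32L^2)\}\le V^\star(x_m)
\]
in Variant B. The expected numbers of iterations to termination are $O(M^2/\varepsilon_{\rm tol})$ and $O(M^2/\varepsilon_{\rm tol}^2)$ respectively, with constants depending only on $L$ and these optimal values.
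\end{prop}
\begin{proof}
In Variant A the increments of $Q_I(x_m,u_m)$ telescope. In Variant B, let $u$ and $u^+$ be the greedy inputs at $x_m$ before and after a visit with error $\varepsilon$. Strong convexity gives $|u|\le L$, and shows that $\uQ_I(x_m)$ rises by at least $\half|u^+-u|^2$. Linearizing $q_{I+1}(x_m,\cdot)$ at $u$ shows that it also rises by at least $\varepsilon-2L|u^+-u|$. Comparing $|u^+-u|$ with $\varepsilon/(4L)$ and summing gives the second inequality.

These inequalities bound the number of visits with error above $\varepsilon_{\rm tol}$. Before termination, each iteration makes such a visit with conditional probability at least $1/M$.
\end{proof}

\section{Limit of the $Q$-Benders algorithm} \label{sec:limit}

The construction rests on the following observation. Suppose that several cuts have equal values and have vectors $b$ equal to the unit vectors, and that a further cut with $b=-W\zeta$ has weight $\theta$. The weights on the former cuts then minimize $|\lambda-\theta W\zeta|^2$ over $\lambda\ge0$. They equal $\theta(W\zeta)_+$, where $(\cdot)_+$ is the entrywise positive part. By \eqref{eq:slope}, this vector is stored in the slope of the next cut. If the newest cut always displaces its predecessors, repeated visits to one sample iterate the map $\zeta\mapsto(W\zeta)_+$, up to scale.

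\subsection{Counter machines}

Fix a counter machine for which it is undecidable whether it halts when started with $j\in\mathbb N$ in its first counter and zero in the others \cite{minsky}. We write $e_i$ for a unit vector. The following encoding is proved in the Appendix.

\begin{lem} \label{lem:net}
There are a matrix $W_0\in\mathbb Z^{n\times n}$, a partition of the nodes $1,\ldots,n$ into two layers, nodes $h,h'$ in different layers, and a computable map $j\mapsto\chi_1\in\mathbb N^n$ with the following properties, where $\chi_{k+1}=(W_0\chi_k)_+$.
\begin{itemize}
\item[(i)] Nonzero entries of $W_0$ join different layers, and $W_0^\top W_0\ge0$ entrywise.
\item[(ii)] Each $\chi_k$ is nonzero and supported in one layer.
\item[(iii)] There is $k_0\in\{2,3,\ldots,\infty\}$, finite exactly when the machine halts, such that $\chi_k$ vanishes at $h$ and $h'$ for $k<k_0$. From $k_0$ on, the sequence is $e_h,e_{h'},e_h,\ldots$
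\end{itemize}
\end{lem}

\subsection{The system and the samples}

Fix rational $\gamma,\eta\in(0,1)$, and a positive integer $g$ with $\Gamma:=g^2\gamma^5\ge1/\eta$. We then choose a small rational $\delta\in(0,\tfrac1{12}]$, and finally a large integer $\rho$. Set
\[
\beta=\rho^2,\quad \Lambda=\rho^5,\quad \sigma=\rho^{-7},\quad \kappa=\frac\delta8,\quad \bar\theta=\frac{\gamma}{2\beta^2}.
\]
All statements below hold for sufficiently large $\rho$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\rho\to\infty$, and are uniform in $j$, the iteration, and the order of visits.

Let $W$ be $W_0$ with columns $h,h'$ multiplied by $(1+\delta)/\bar\theta$. Then $\sigma\|W\|=O(\rho^{-3})$. The matrix $W^\top W$ is non-negative, and vanishes between different layers. Let $\varphi\in\mathbb R^n$ equal $1$ at $h,h'$ and $-1$ elsewhere.

Inputs and outputs both lie in $\mathbb R\times\mathbb R^n\times\mathbb R$, and are written $u=(u_0,\tilde u,u_*)$ and $w=(w_0,\tilde w,w_*)$. Define matrices $G_\tau$ by
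\begin{align*}
G_1^\top w&=\tfrac1\gamma\big(\beta w_0+\beta w_*/\Lambda,\ \sigma\tilde w/\Lambda,\ 0\big),\\
G_2^\top w&=\big(0,\ -\sigma W\tilde w/(\gamma\Lambda),\ 0\big),\\
G_4^\top w&=(0,\ 0,\ g\,w_h),
\end{align*}
and $G_\tau=0$ for all other $\tau\ge0$. The state is $x=(x^0,\ldots,x^5,\omega)$, with blocks in $\mathbb R^{n+2}$. The dynamics are
\begin{equation} \label{eq:plant}
x^\tau\leftarrow x^{\tau+1}+G_\tau u\ \ (0\le\tau\le4),\quad x^5\leftarrow0,\quad\omega\leftarrow\omega .
\end{equation}
Put $Cx=x^0+\omega$ and $\bar u=g\Lambda$. Then $\|A\|=1$ and $CA^\tau B=G_\tau$. This is a disturbance rejection problem with preview, and it does not depend on $j$.

We specify a state by its free response $r^\tau(x)=CA^\tau x$. Every sequence that is constant from $\tau=6$ on is the free response of exactly one state. Let
\[
z=\frac{\chi_1}{4\|\chi_1\|_1},\quad e_z=(0,z,1),\quad \mathcal E=\{e_1,\ldots,e_n,e_z\}.
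\]
Let $\bar r=(1,\tfrac\Lambda2\mathbf 1,\bar r_*)$, with $\bar r_*$ determined by
\[
\Lambda e_z^\top\bar r-\half\Lambda^2|e_z|^2=\tfrac14,
\]
and let $\hat r=\bar r+\frac{\kappa}{\gamma\Lambda}(0,\varphi,0)$. The samples are those in Table \ref{tab:samples}, followed by the \emph{relay} $A\bar x$ and the \emph{target} $\bar x$, where
\[
r^5(\bar x)=(1+\Gamma)\Lambda e_h,\qquad r^\tau(\bar x)=0\quad(\tau\ne5).
\]
In Variant A all sample inputs are zero.

\begin{table}[t]
\caption{Free responses of the samples. In each case $r^0=0$.}
\label{tab:samples}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Sample & $r^1$ & $r^2$ & $r^3$ & $r^\tau,\ \tau\ge4$\\
\hline\hline
Floor & $e_0$ & $-\mathbf 1$ & $-\mathbf 1$ & $-\mathbf 1$\\
Seed $e\in\mathcal E$ & $\Lambda e$ & $-\mathbf 1$ & $-\mathbf 1$ & $-\mathbf 1$\\
Node $e\in\mathcal E$ & $e_0$ & $\Lambda e$ & $-\mathbf 1$ & $-\mathbf 1$\\
Main, $x_\circ$ & $e_0$ & $(1+\Lambda)e_0$ & $\bar r$ & $\hat r$\\
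\hline
\end{tabular}
\end{table}

Call an order of visits \emph{proper} if every sample is visited infinitely often and, before the first visit to $x_\circ$, the floor is visited and each node sample is visited after its seed. Sweeping the list cyclically is proper.

We list each floor, seed and node sample $R$ times, with $R\ge(2n+3)/\eta$. The copies can be made distinct by changing $r^0$, which affects no cut. Consider waiting for the $2n+3$ required visits in turn. Each wait is interrupted by $x_\circ$ with probability $1/(R+1)$, so the random order is proper with probability at least $1-\eta$.

\subsection{Cuts at the auxiliary samples}

Since $CB=0$, a visit to $x_m$ has $Cy=r^1(x_m)$ whatever input is used. While $\mathcal U$ is inactive, \eqref{eq:cut} therefore represents each cut as a finite sum
\[
a(x)=c(a)+\textstyle\sum_{\tau\ge0}w^\tau(a)^\top r^\tau(x),
\]
with coefficients given by
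\begin{equation} \label{eq:w}
\begin{gathered}
w^0(a^+)=r^1(x_m),\qquad w^{\tau+1}(a^+)=\textstyle\sum_i\lambda_iw^\tau(a_i),\\
c(a^+)=-\half|w^0(a^+)|^2+\textstyle\sum_i\lambda_ic(a_i)-\half|u'|^2 .
\end{gathered}
\end{equation}
In these terms,
\begin{equation} \label{eq:bd}
\begin{aligned}
b&=G_1^\top w^1+G_2^\top w^2+G_4^\top w^4,\\
d&=G_1^\top w^0+G_2^\top w^1+G_4^\top w^3 .
\end{aligned}
\end{equation}

\begin{lem} \label{lem:all}
In every run $\mathcal U$ is inactive. For every cut $a$, and every input $u$ that is zero or greedy at some state:
\begin{itemize}
\item[(i)] $w^\tau(a)\in\gamma^\tau\operatorname{conv}(\{0,e_0\}\cup\Lambda\mathcal E)$.
\item[(ii)] $c(a)=O(\Lambda^2)$ and $c(a)\le-\frac\Lambda2\sum_\tau w^\tau_h(a)$. Moreover $c(a)<0$ unless $a=0$.
\item[(iii)] For a constant $c_0$, the vectors $\gamma b(a)$, $\gamma^2d(a)$ and $-u$ lie in
\[
[0,\beta]\times\{\tilde u:|\tilde u|\le c_0\rho^{-3}\}\times[0,g\gamma^5\Lambda].
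\]
\item[(iv)] $b(a)^\top u$, $d(a)^\top u$ and all entries of $G_\tau u$ are at most $o(1)$.
\end{itemize}
\end{lem}
\begin{proof}
Use induction on the iteration. Part (i) for the existing cuts gives (iii), by \eqref{eq:bd} and \eqref{eq:u}. The unconstrained minimizers are thus interior to $\mathcal U$, so \eqref{eq:w} applies. It preserves (i) and (ii), because the weights sum to $\gamma<1$ and $w^0_h\in\{0,\Lambda\}$. Part (iv) follows from the signs in (iii) and the definition of $G_\tau$.
\end{proof}

For $e\in\mathcal E$ define
\begin{gather*}
F(x)=e_0^\top Cx-\half,\qquad S_e(x)=\Lambda e^\top Cx-\half\Lambda^2|e|^2,\\
N_e(x)=F(x)+\gamma S_e(Ax).
\end{gather*}

\begin{lem} \label{lem:aux}
The floor sample always yields $F$, and seed $e$ always yields $S_e$. Node sample $e$ yields $N_e$ if $S_e$ is present, and $F$ otherwise. As long as $w_h^\tau(a)=0$ for all cuts and all $\tau\ge2$, the relay and target yield the zero cut, and $\uQ_I(\bar x)=0$ and $\pi(\bar x;Q_I)=0$.
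\end{lem}
\begin{proof}
We have $r^\tau(Ay)=r^{\tau+2}(x_m)+G_{\tau+1}u_m$. At a floor or seed sample all entries are negative, by Lemma \ref{lem:all}(iv). Since $w^\tau\ge0$, every nonzero cut is negative at $Ay$, and the zero cut takes all the weight.

At node sample $e$ the entries with $\tau\ge1$ are negative, and $e_0^\top r^0(Ay)\le0$. Nonzero cuts with $w^0\in\{0,e_0\}$ are therefore negative at $Ay$. All other cuts are seed cuts, and
\[
S_{e'}(Ay)=\Lambda^2\big(e^\top e'-\half|e'|^2\big)+O(\beta^2).
\]
This is positive if $e'=e$. Otherwise it is negative, since $e^\top e'\le\frac14$ and $|e'|\ge1$. As $b(S_e)=0$, all weight goes to $S_e$ if it is present, and to the zero cut if not.

Under the last hypothesis, each cut $a$ equals $c(a)$ at $A\bar x$, $A^2\bar x$ and $A^3\bar x$. Only the zero cut is maximal at these points, which gives the remaining claims.
\end{proof}

Write $N_i=N_{e_i}$ and $D_0=N_{e_z}$. By \eqref{eq:bd},
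\begin{equation} \label{eq:N}
\begin{gathered}
b(F)=0,\quad b(N_i)=(0,\sigma e_i,0),\quad b(D_0)=(\beta,\sigma z,0),\\
d(F)=(\beta/\gamma)e_0,\quad d(N_e)=d(F)-(0,\sigma W\tilde e,0).
\end{gathered}
\end{equation}

\subsection{Cuts at the main sample}

We first define the sequences that the algorithm will reproduce. Start with $s_0=\gamma/4$, $\Delta_0=(0,\sigma z,0)$, $\zeta_0=\zeta_{-1}=0$ and $\theta_{-1}=0$. For $k\ge0$ put
\begin{equation} \label{eq:rec}
\begin{aligned}
\theta_k&=s_k\big/\big(\beta^2+|(\Delta_k)_+|^2\big),\\
\zeta_{k+1}&=\begin{cases}\theta_0z,&k=0,\\ \theta_k(W\zeta_k)_+,&k\ge1,\end{cases}\\
\Delta_{k+1}&=\big(0,\ -\sigma W\zeta_{k+1},\ g\gamma\Lambda\theta_k\theta_{k-1}\zeta_{k-1,h}\big),\\
v_{k+1}&=\half(\gamma+\theta_ks_k),\\
s_{k+1}&=v_{k+1}+\kappa\varphi^\top\zeta_{k+1}.
\end{aligned}
\end{equation}
Let $K\le\infty$ be the first index with $\zeta_{K,h}\ge(1-6\delta)\gamma$. Put $m_0=1$, and $m_k=\|\zeta_k\|_1$ for $k\ge1$.

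The vector $\zeta_k$ shrinks while the machine runs, and grows after it halts. The signs in $\varphi$ make $s_k$ increase in both phases, which is what lets each cut displace its predecessors. The estimates are proved in the Appendix.

\begin{lem} \label{lem:rec}
The index $K$ is finite exactly when the machine halts. For $k\le K$ we have $0<\theta_k=O(\rho^{-4})$ and $|\Delta_k|=O(\rho^{-3})m_k$. For $1\le k\le K$, the vector $\zeta_k$ is a positive multiple of $\chi_k$, and $m_k\le(1-2\delta)\gamma$. For a constant $c_1>0$ independent of $\rho$ and $j$,
\begin{align}
s_k-s_l&\ge c_1(m_k+m_l),&&0\le l<k\le K, \label{eq:sgap}\\
v_k-v_l&\ge c_1\rho^{-4}(m_k+m_l),&&1\le l<k\le K. \label{eq:vgap}
\end{align}
\end{lem}

It follows that
\begin{equation} \label{eq:small}
|\Delta_k-\Delta_l|\,|\Delta_k|=O(\rho^{-6})(m_k+m_l),
\end{equation}
which is smaller than either gap.

\begin{lem} \label{lem:main}
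Under a proper order, in either variant, the $k$th visit to $x_\circ$, for $1\le k\le K$, yields a cut $D_k$ with
\begin{equation} \label{eq:D}
\begin{gathered}
w^0=e_0,\qquad w^1=\gamma e_0,\qquad \tilde w^2=\gamma\Lambda\zeta_k,\\
w^{\tau+1}=\theta_{k-1}w^\tau(D_{k-1})\quad(\tau\ge2),\\
D_k(Ax_\circ)=\gamma\Lambda+\half+v_k .
\end{gathered}
\end{equation}
\end{lem}
\begin{proof}
We first record some consequences of \eqref{eq:D}. By Table \ref{tab:samples},
\[
D_k(A^2x_\circ)-D_k(Ax_\circ)=\Lambda-\gamma\Lambda+\kappa\varphi^\top\zeta_k .
\]
Together with \eqref{eq:bd}, this gives
\begin{gather}
b(D_k)=\beta e_0+\Delta_k,\qquad D_k(A^2x_\circ)=\Lambda+\half+s_k, \label{eq:Db}\\
d(D_k)=d(F)+(0,0,g\gamma\Lambda\theta_{k-1}\zeta_{k-1,h}). \label{eq:Dd}
\end{gather}
Equations \eqref{eq:Db} also hold for $k=0$, by the choice of $\bar r_*$. Moreover $F$ and all the $N_i$ equal $\Lambda+\half$ at $A^2x_\circ$.

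Now suppose the claim holds for the first $k$ visits, where $0\le k<K$, and consider the next one. The cuts with $w^0=e_0$ are exactly $F$, $N_1,\ldots,N_n$ and $D_0,\ldots,D_k$. Put
\[
u=-\mu\,b(D_k),\qquad y=Ax_\circ+Bu,
\]
where $\mu=\gamma$ in Variant B with $k\ge1$, and $\mu=0$ otherwise. We solve \eqref{eq:osp} at this $y$, and then check that Variant B does select $u$.

\emph{Step 1: the multipliers.} Give weight $\theta_k$ to $D_k$, weight $\theta_k((W\zeta_k)_+)_i$ to $N_i$, and the remaining weight to $F$. The remainder is positive because $\theta_k+m_{k+1}<\gamma$. Then \eqref{eq:u} gives
\[
u'=-\theta_k\big(\beta e_0+(\Delta_k)_+\big).
\]
Put $x^+=Ay+Bu'$, so that every cut satisfies
\[
a(x^+)=a(A^2x_\circ)+d(a)^\top u+b(a)^\top u' .
\]
In particular $F(x^+)\ge\Lambda-\beta^2$. By \eqref{eq:N},
\[
(N_i-F)(x^+)=-\mu\sigma^2(W^\top W\zeta_k)_i-\theta_k\sigma((\Delta_k)_+)_i\le0 .
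\]
If $N_i$ has positive weight, then $(W\zeta_k)_i>0$. The second term then vanishes. So does the first, since $i$ lies in the layer opposite to the support of $\zeta_k$.

For $0\le l\le k$, equation \eqref{eq:Db} and the definition of $\theta_k$ give
\begin{align*}
(D_l-F)(x^+)={}&s_l-s_k+\theta_k(\Delta_k-\Delta_l)^\top(\Delta_k)_+\\
&+\big(d(D_l)-d(F)\big)^\top u .
\end{align*}
The last term is non-positive. For $l=0$ it equals $-\mu\sigma^2z^\top W^\top W\zeta_k$, and for $l\ge1$ this follows from \eqref{eq:Dd} and $u_*\le0$. For $l=k$ it is zero, since either $\mu=0$ or it contains the factor $\zeta_{k-1,h}\zeta_{k-2,h}=0$. Thus $D_k(x^+)=F(x^+)$. By \eqref{eq:sgap} and \eqref{eq:small}, $D_l(x^+)<F(x^+)$ for $l<k$.

It remains to consider cuts with $w^0\ne e_0$. For every $w\in\{0,e_0\}\cup\Lambda\mathcal E$ and $\tau\ge3$,
\[
w^\top r^\tau(x_\circ)-\half|w|^2\le1+\kappa/\gamma .
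\]
Induction using \eqref{eq:cut} gives $a(A^\tau x_\circ)\le(1+\kappa/\gamma)/(1-\gamma)$ for all cuts and all $\tau\ge3$. For $\tau=2$ and $w\ne e_0$, the left side of the display is non-positive. Hence $a(A^2x_\circ)\le O(1)$ whenever $w^0(a)\ne e_0$. Both $u$ and $u'$ obey the bounds in Lemma \ref{lem:all}(iii), so $a(x^+)\le O(1)<F(x^+)$ for these cuts.

The weights are therefore balanced. All maximal cuts are among $F,N_1,\ldots,N_n,D_k$, whose vectors $b$ are affinely independent. By Lemma \ref{lem:kkt} the new cut $D_{k+1}$ is unique. Its coefficients in \eqref{eq:D} follow from \eqref{eq:w}, and \eqref{eq:cut} gives
\[
D_{k+1}(Ax_\circ)=\half+\gamma(\Lambda+\half)+\theta_ks_k-\half\theta_ks_k ,
\]
which is the required value.

\emph{Step 2: the input in Variant B.} If $k=0$, Lemma \ref{lem:aux} shows that the only cuts are $0$, $F$, the $S_e$ and the $N_e$. At $Ax_\circ$ we have $F=\half$, and the others are non-positive. The greedy input is thus zero.

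If $k\ge1$, it suffices to show that $D_k$ is maximal at $y$, since weight $\gamma$ on $D_k$ is then balanced at $Ax_\circ$. We have $D_k(y)=\gamma\Lambda+O(\beta^2)$, whereas the cuts just listed are at most $\half+o(1)$ at $y$. For $1\le l<k$,
\[
(D_l-D_k)(y)=v_l-v_k+\gamma(\Delta_k-\Delta_l)^\top\Delta_k<0
\]
by \eqref{eq:vgap} and \eqref{eq:small}. Any other cut comes from the relay or the target. It has the form $a=\sum_i\lambda_i'\,a_i\circ A-\half|\bar b|^2$, where $\bar b=\sum_i\lambda_i'b(a_i)$ and the $a_i$ are existing cuts. Since $-\half|\bar b|^2\le\bar b^\top u'+\half|u'|^2$,
\[
a(y)\le\half|u'|^2+\gamma\max_ia_i(x^+)=D_{k+1}(y)-\half .
\]
Finally, $D_{k+1}(y)-D_k(y)=o(1)$ by \eqref{eq:D}, \eqref{eq:Db} and Lemma \ref{lem:rec}. Hence $a(y)<D_k(y)$.
\end{proof}

\subsection{Value and policy at the target}

We can now prove the main result.

\begin{thm}[Undecidability of the limit] \label{thm:main}
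Let $\gamma,\eta\in(0,1)$ be rational. There are a problem \eqref{eq:lq} with rational data and discount factor $\gamma$, a state $\bar x$ with $V^\star(\bar x)>0$, an integer $M$, and a computable map from $j\in\mathbb N$ to lists of $M$ rational samples containing $\bar x$, with the following property. In Variant B, and in Variant A with zero sample inputs, with probability at least $1-\eta$ and for any choice of optimal multipliers:
\begin{itemize}
\item[(i)] If the machine does not halt on $j$, then for every $I$,
\[
\uQ_I(\bar x)=0,\qquad Q^\star\big(\bar x,\pi(\bar x;Q_I)\big)\ge V^\star(\bar x)/\eta .
\]
\item[(ii)] If the machine halts on $j$, then for all large $I$,
\begin{gather*}
\uQ_I(\bar x)\ge(1-\eta)V^\star(\bar x),\\
Q^\star\big(\bar x,\pi(\bar x;Q_I)\big)\le(1+\eta)V^\star(\bar x).
\end{gather*}
\end{itemize}
If the list is swept cyclically, these statements hold with certainty.
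\end{thm}
\begin{proof}
It suffices to treat a proper order. Put
\[
V_0=\half\gamma^5(1+\Gamma)\Lambda^2,\qquad \hat u=(0,0,-g\gamma^5\Lambda).
\]

\emph{Optimal values.} Applying $u$ at $\bar x$, and zero afterwards, costs
\begin{align*}
J(u)={}&\half|u|^2+\half\gamma^2|G_1u|^2+\half\gamma^3|G_2u|^2\\
&+\half\gamma^5\big((1+\Gamma)\Lambda+gu_*\big)^2 .
\end{align*}
Thus $V^\star(\bar x)\le Q^\star(\bar x,\hat u)\le J(\hat u)=V_0$. Since $\beta^4=o(\Lambda^2)$, Lemma \ref{lem:all}(iii) shows that every greedy input satisfies
\begin{equation} \label{eq:J}
J(u)=V_0+\half(1+\Gamma)(u_*-\hat u_*)^2+o(\Lambda^2).
\end{equation}
For a lower bound, retain only the input costs and the cost of output $h$ at time $5$. Unconstrained minimization gives
\[
V^\star(\bar x)\ge\frac{\gamma^5(1+\Gamma)^2\Lambda^2}{2\big(1+\sum_{t=0}^4\gamma^{5-t}|G_{4-t}^\top e_h|^2\big)} .
\]
The term $t=0$ in the sum is $\Gamma$, and the others are $o(1)$. If the first input is fixed at zero, the term $t=0$ is absent. Hence
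\begin{equation} \label{eq:opt}
V^\star(\bar x)=(1-o(1))V_0,\qquad Q^\star(\bar x,0)\ge\Gamma V_0 .
\end{equation}

\emph{Part (i).} Here $K=\infty$ and $\zeta_{k,h}=0$ for all $k$. By Lemmas \ref{lem:aux} and \ref{lem:main}, and induction on $I$, no cut has $w_h^\tau\ne0$ with $\tau\ge2$. The value and the greedy input at $\bar x$ therefore remain zero. The claim follows from \eqref{eq:opt}.

\emph{Part (ii).} Put $H=(\half+\Gamma)\Lambda^2$. We write $E$ for a term $c\delta\Lambda^2$, where $c$ depends only on $\gamma$ and $g$ and may change between occurrences. Such a term absorbs $o(\Lambda^2)$. By \eqref{eq:tight}, a visit to $x$ with input $u$, when cut $a$ is present, gives
\begin{equation} \label{eq:push}
a^+(Ax+Bu)\ge\gamma a(A^2x)+\gamma d(a)^\top u-\half\gamma^2|b(a)|^2 .
\end{equation}

The cut $D_K$ is formed with weight $\zeta_{K,h}$ on $N_h$, weight $O(\rho^{-4})$ on $D_{K-1}$, and the rest on $F$. By \eqref{eq:w}, $c(D_K)=-\half\gamma\zeta_{K,h}\Lambda^2+o(\Lambda^2)$. Therefore
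\[
D_K(A^3\bar x)=\gamma\zeta_{K,h}H+o(\Lambda^2)\ge\gamma^2H-E .
\]
Let $a'$ be the cut from a later visit to the relay. Both $b(D_K)$ and $d(D_K)$ are $O(\beta)$, and inputs are $O(\Lambda)$. So \eqref{eq:push} and Lemma \ref{lem:all}(iv) give
\[
a'(A^2\bar x)\ge\gamma^3H-E .
\]
On the other hand, Lemma \ref{lem:all}(i) and (ii) give
\[
a'(A^2\bar x)=c(a')+(1+\Gamma)\Lambda w^3_h(a')\le\gamma^3H-\tfrac\Lambda2w^4_h(a').
\]
Hence $\Lambda w_h^4(a')\le E$, and $|b(a')|^2\le E$ by \eqref{eq:bd}. Applying \eqref{eq:push} again, every subsequent visit to $\bar x$ yields a cut with
\begin{equation} \label{eq:last}
\gamma a^+(A\bar x+Bu)\ge\gamma^5H+\gamma^2d(a')^\top u-E .
\end{equation}

By Lemma \ref{lem:all}(iii), the squared norms of $\gamma b(a^+)$ and $\gamma^2d(a')$ are at most $\gamma^5\Gamma\Lambda^2+E$. Also $\gamma^5H-\half\gamma^5\Gamma\Lambda^2=V_0$. In Variant A we have $u=0$ in \eqref{eq:last}, so after the visit
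\[
\uQ_I(\bar x)\ge\gamma a^+(A\bar x)-\half|\gamma b(a^+)|^2\ge V_0-E .
\]
In Variant B, each such visit has
\[
\uQ_I(\bar x)+\varepsilon(\bar x,u;Q_I)=\half|u|^2+\gamma a^+(A\bar x+Bu)\ge V_0-E,
\]
and the errors tend to zero by Proposition \ref{prop:errors}. In both variants, $\uQ_I(\bar x)\ge V_0-E$ for all large $I$.

For such $I$, the greedy input $u$ at $\bar x$ satisfies
\[
\half|u-\hat u|^2\le Q_I(\bar x,\hat u)-\uQ_I(\bar x)\le E,
\]
by strong convexity and $Q_I\le Q^\star$. Then \eqref{eq:J} gives $Q^\star(\bar x,u)\le V_0+E$. Taking $\delta$ small and then $\rho$ large, and using \eqref{eq:opt}, proves (ii).
\end{proof}

\subsection{Stopping rules}

\begin{cor} \label{cor:stop}
Fix the problem in Theorem \ref{thm:main} with $\eta=\frac1{10}$, and either variant. No algorithm can, for every rational sample list, estimate $\uQ_{\lim}(\bar x)$ to within $V^\star(\bar x)/3$ with probability at least $\frac23$. This holds even if it may observe the run for as long as it chooses. In particular, no computable stopping rule ensures with probability at least $\frac23$ that the run stops with
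\[
\uQ_I(\bar x)\ge\uQ_{\lim}(\bar x)-V^\star(\bar x)/3 .
\]
\end{cor}
\begin{proof}
Compare the estimate with a fixed rational number strictly between $V^\star(\bar x)/3$ and $V^\star(\bar x)/2$. By Theorem \ref{thm:main}, this decides whether the machine halts on $j$ with probability at least $\frac23-\frac1{10}>\frac12$. Finite runs can be simulated exactly, since the subproblems are rational convex quadratic programs. As in \cite{deleeuw}, enumerate finite sequences of random choices until one answer has accumulated probability above $\frac12$. This decides halting deterministically, a contradiction.
\end{proof}

The same proof applies to $Q_{\lim}(\bar x,0)$. The corollary covers every tolerance $\varepsilon_{\rm tol}$ and every iteration budget computed from the data. One can measure the gap $V^\star(\bar x)-\uQ_I(\bar x)$ at any time, but cannot in general tell whether further iterations will close it.

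Geometric decay of the Bellman error does not help. After the first visit to $x_\circ$, and until the simulated machine halts, every other sample reproduces an existing cut and so has zero error. The error at $x_\circ$ after $k$ visits is $O(v_{k+1}-v_k+m_k)$. In this phase $m_k\le2^{-k}$, and \eqref{eq:rec} gives
\[
v_{k+2}-v_{k+1}\le O(\rho^{-4})(v_{k+1}-v_k+m_k).
\]
The maximum error is thus $O(2^{-k})$ for as long as the machine runs, whether or not it will eventually halt.

\section{A small example} \label{sec:example}

Delayed improvement can already be seen with one sample and one input. Use \eqref{eq:plant} with scalar blocks, $G_0=1$, all other $G_\tau=0$, and $\bar u=1$. Run Variant A with input zero at the state $x_1$ whose free response is
\[
(0,\ 1,\ \half+\alpha,\ \tfrac32,\ 1,\ 1,\ldots),\qquad 0<\alpha<\gamma .
\]
Every nonzero cut has $b=1$. Put $y=Ax_1$ and $\lambda_k=a_k(Ay)$. While $0<\lambda_1<\cdots<\lambda_k\le\gamma$, the balanced weights are $\lambda_k$ on $a_k$ and the rest on the zero cut. Thus
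\[
a_{k+1}(x)=Cx-\half+\lambda_ka_k(Ax)-\half\lambda_k^2 .
\]
Let $\psi_k=\half(1+\lambda_k)-a_k(A^3y)$. Using $A^4y=A^3y$ and $a_k(A^2y)=a_k(A^3y)+\half$, we obtain $\lambda_1=\alpha$, $\psi_1=\alpha/2$, and
\[
\lambda_{k+1}=\lambda_k+\alpha-\lambda_k\psi_k,\qquad \psi_{k+1}=\half(\alpha+\lambda_k\psi_k).
\]
Hence $0<\psi_k\le\alpha$, and $\lambda_k$ rises in steps between $(1-\gamma)\alpha$ and $\alpha$ until it exceeds $\gamma$. Up to that point, the Bellman error of $Q_k$ is $\frac\gamma2(\lambda_k^2-\lambda_{k-1}^2)$, and $Q_{k+1}(x_1,0)=\frac\gamma2(1+\lambda_k^2)$.

Take $\gamma=\half$ and $\alpha=0.01$. After one cut the error is $2.5\times10^{-5}$. With the tolerance $10^{-3}$ used in \cite{warrington}, the algorithm stops and returns the value $0.25$. If it continues, the value exceeds $0.31$. As $\alpha\to0$, there are $\Omega(1/\alpha)$ visits with error $\Omega(\alpha)$. The bound that Proposition \ref{prop:errors} gives on the number of such visits in Variant A therefore has the correct order, even for a fixed system.

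\section{Conclusion} \label{sec:conclusion}

The Bellman errors of the $Q$-Benders algorithm obey explicit bounds on linear-quadratic problems. The convergence of the learnt values admits no computable bound, and it is undecidable whether a good action will ever be learnt at a given sample. This holds for one fixed system, for both variants, and for arbitrarily small discount factors. It contrasts with the guarantees in \cite{julan,leclere} for methods that add trial points along policy trajectories.

The construction uses exact arithmetic, specially placed samples, and a singular state weight $C^\top C$. The simulation would be interrupted by a rule that omits cuts with small Bellman error, as in the larger experiments of \cite{warrington}. Whether the limit can be computed for almost every randomly drawn sample list remains open.

\appendix

\begin{proof}[Proof of Lemma \ref{lem:net}]
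Each instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if not, or halts. We may assume that there is one halt instruction, that it is not the initial instruction, and that all counters are emptied before it is reached. We let it jump to itself.

The first layer has a node $P_l$ for each instruction and a node $X_i$ for each counter. A configuration is encoded by setting $P_l=1$ for the current instruction, the other $P_l$ to zero, and $X_i$ to the counter values. This defines $\chi_1$.

The second layer has copies $P_l'\leftarrow P_l$ and $X_i'\leftarrow X_i$. For each instruction $l$ testing counter $i$, it also has a node $Z_l\leftarrow(P_l-X_i)_+$. The indicator of each transition is now linear in the second layer. It is $P_l'$ for an increment or the halt loop, $Z_l$ for a zero branch, and $P_l'-Z_l$ for a nonzero branch. The next $P_l$ is the sum of the indicators of transitions into $l$. The next $X_i$ is $X_i'$ plus the indicators that increment counter $i$, minus those that decrement it.

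Two network steps thus perform one machine step. With $h=P_{\rm halt}$ and $h'=P'_{\rm halt}$, parts (ii) and (iii) hold.

Finally, add one node to each layer, with weight $-T$ from every node of the other layer. These two nodes always remain zero. They add $T^2$ to the inner product of any two columns from the same layer, while columns from different layers have disjoint supports. A large integer $T$ gives (i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rec}]
We prove the size bounds and proportionality to $\chi_k$ by induction, together with
\begin{equation} \label{eq:theta}
\tfrac{3\gamma}8\le s_k\le\gamma,\qquad|\theta_k/\bar\theta-1|\le\delta/3\qquad(1\le k\le K).
\end{equation}
The bounds at $k=0$ are immediate. Suppose they hold up to $k<K$. Positive homogeneity and Lemma \ref{lem:net}(iii) show that $\zeta_{k+1}$ is a positive multiple of $\chi_{k+1}$. If $k<k_0$, then
\[
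m_{k+1}=O(\rho^{-4})m_k\le m_k/2 .
\]
If $k\ge k_0$, then
\[
m_{k+1}/m_k=(1+\delta)\theta_k/\bar\theta\in[1+\delta/2,\ 1+2\delta].
\]
In the latter case one of $\zeta_k,\zeta_{k-1}$ is a multiple of $e_h$ with norm below $(1-6\delta)\gamma$. In both cases, therefore,
\[
m_{k+1}\le(1+2\delta)^2(1-6\delta)\gamma\le(1-2\delta)\gamma .
\]
Also $\zeta_{k-1,h}\le m_{k+1}$ and $\Lambda\theta_k\theta_{k-1}=O(\rho^{-3})$, so $|\Delta_{k+1}|=O(\rho^{-3})m_{k+1}$. Finally,
\[
|s_{k+1}-\gamma/2|\le\delta\gamma/8+O(\rho^{-4}),
\]
which gives \eqref{eq:theta} at $k+1$. The geometric growth after $k_0$ shows that $K$ is finite exactly when $k_0$ is.

The same ratios give $m_{k+1}\le2m_k$ for $0\le k<K$, and
\begin{equation} \label{eq:phi}
\varphi^\top(\zeta_{k+1}-\zeta_k)\ge\delta m_k/2\qquad(1\le k<K).
\end{equation}
Put $c_2=\min\{\gamma/8,\kappa\delta/2\}$. We claim that $s_{k+1}-s_k\ge c_2m_k$ for $0\le k<K$. For $k=0$ this follows from \eqref{eq:theta}. If it holds at $k$, and $k+2\le K$, then
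\begin{align*}
v_{k+2}-v_{k+1}&\ge\frac{s_{k+1}^2-s_k^2}{2\beta^2}-\frac{|\Delta_{k+1}|^2}{2\beta^4}\\
&\ge\frac{c_2\gamma m_k}{4\rho^4}-O(\rho^{-14})m_{k+1}\ \ge\ \frac{c_2\gamma m_{k+1}}{16\rho^4}.
\end{align*}
This is positive, so \eqref{eq:phi} gives the claim at $k+1$. Summing consecutive differences, and using $\max\{m_l,m_{k-1}\}\ge(m_l+m_k)/3$, proves \eqref{eq:sgap} and \eqref{eq:vgap} with $c_1=c_2\gamma/48$.
\end{proof}

\end{document}
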